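\documentclass[12pt,leqno,letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Ball}{\mathbb B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bfseries A Critical Sample Size for Eigenvector Alignment in
HDLSS Spiked Covariance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

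\begin{abstract}
Let $\Xi$ be the matrix of inner products between the leading sample and
population eigenvectors in a model with $q\geq2$ distinct spikes, fixed sample
size $n>q$ and growing dimension. Gurdogan and Shkolnik showed that, when the
factor scores have a positive continuous density, $\Xi$ cannot be recovered
even if the ordered eigenframe is the only unknown parameter. We find exactly
where this obstruction ends for i.i.d.\ scores whose law is generated by
symmetric, homogeneous random splitting, as in a P\'olya tree with constant
parameter. Such a law is singular continuous, of dimension $s\in(0,1)$. For
almost every one of them there is a zero--one transition at
\[
  n_*=\frac{q-1}{2(1-s)}.
\]
If $n<n_*$, every estimator has exact-recovery probability zero at almost
every eigenframe, although every countable orbit is recoverable. If
$n\geq n_*$, one estimator succeeds with probability one at every eigenframe.
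Recovery is up to column signs, and includes the signs when the first $q$ rows
of the loadings are fixed and independent. The same threshold decides whether
the obstruction is uniform over Gaussian smoothings of the scores. An example
of dimension one shows that ``almost every law'' cannot be replaced by a
condition on dimension alone.
\end{abstract}

\section{Introduction}

Principal component analysis is often applied to many variables observed only
a few times. The high-dimension, low-sample-size (HDLSS) regime models this
situation by fixing the sample size $n$ and letting the dimension $p$ grow
\citep{hall,jungmarron}. When $q$ population eigenvalues grow in proportion to
$p$, the sample eigenvectors settle at random angles from their population
counterparts \citep{jungsen}. One would like to read those angles from the data.

Write $\mathcal H$ and $\mathcal B$ for the $p\times q$ matrices of leading
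sample and population eigenvectors. The angles are recorded by
\[
  \Xi=\mathcal H^\top\mathcal B .
\]
\citet{gs} prove that $\Xi\Xi^\top$ can be estimated consistently and that, for
$q\geq2$, the matrix $\Xi$ cannot. Their negative result holds when the whole
model is known except for an orientation $O\in O(q)$ of the eigenframe. It
assumes that the $n\times q$ score matrix has a positive continuous density,
and its proof compares likelihoods along a finite orbit. \citet{bernstein} show
that the in-subspace part of the error is not determined by the data without
distributional assumptions on the scores. For Gaussian data, \citet{wahl}
gives nonasymptotic lower bounds for the estimation of eigenprojections.

These results leave open what happens for a known score law without a density.
Independent non-Gaussian factors identify a rotation from the \emph{law} of the
data \citep{comon}, but here only $n$ observations are available. For singular
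scores, different orientations can give mutually singular data laws. Any two
orientations can then be told apart without error, and one might expect the
obstruction to vanish.

We show that it can persist up to a finite sample size and then disappear
completely. The scores in our examples are i.i.d., bounded, symmetric and
atomless. Their law comes from the random splitting construction of
\citet{dubins}, which includes the P\'olya trees with constant parameter of
Bayesian nonparametrics \citep{ferguson,mauldin}. The law is drawn once, held
fixed, and disclosed to the statistician. If its dimension is $s$, then for
almost every draw, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
  \sup_f\inf_{O\in O(q)}
  \PP\bigl(f\text{ recovers }\Xi\text{ as }p\to\infty\bigr)
  =
  \begin{cases}
    0,& 2n(1-s)<q-1,\\
    1,& 2n(1-s)\geq q-1.
  \end{cases}
\end{equation}
Here recovery is up to column signs. Under condition (S) below, which
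stabilizes the sign convention, \eqref{eq:intro} also holds for the signed
recovery event of \citet{gs}. For example, with five spikes and uniform splits,
recovery is impossible from seven observations and certain from eight.

The impossibility in \eqref{eq:intro} is out of reach of any argument on a
finite or countable orbit, because each such orbit is perfectly recoverable
(Corollary~\ref{cor:countable}). The threshold also matters under the original
density assumption: it decides whether the impossibility bound can be made
uniform over Gaussian smoothings of the scores (Corollary~\ref{cor:smooth}).
Finally, the exceptional null set of laws has a real counterpart. For each
choice of spikes there is an i.i.d.\ score law of dimension one that allows
recovery from $q+1$ observations (Proposition~\ref{prop:exception}).

Behind \eqref{eq:intro} is the question of when a random matrix $M$ is
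determined by $MM^\top$, and the threshold agrees with a count of dimensions.
\citet{bendory} show that such a count is sufficient for matrices in a
semialgebraic set placed in generic position. \citet{baranski} prove
almost-sure injectivity of generic linear maps on measures of small dimension.
In our problem the map is fixed, and a generic change of coordinates would
destroy the independence of the scores. For random measures,
\citet{falconerjin} study linear projections and slices of cascades. Closest to
our analysis, \citet{shmerkin} find thresholds and dimensions for intersections
of Cartesian powers of fractal percolation with algebraic varieties. Our
measures have full support, our variety passes through a point sampled from the
measure, and we must decide whether that point and its sign changes carry all
the conditional mass. From \citet{shmerkin} we take the idea of integrating
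finite-level densities along a variety. We also use the size-biasing method of
\citet{kahane} and \citet{lyons}, and a Brascamp--Lieb inequality on the
rotation group due to \citet{barthe}.

Section~\ref{sec:main} describes the model and the score laws, states the
results, and outlines the argument. Appendix~\ref{sec:appendix} contains the
proofs of the theorems and the lemmas they need.

\section{Model and Main Results}\label{sec:main}

\subsection{The orbit-indexed model}

We use the experiment of \citet{gs} without its density assumption. Fix
$n>q\geq2$ and $\Lambda=\diag(\lambda_1,\ldots,\lambda_q)$ with
$\lambda_1>\cdots>\lambda_q>0$. Let $B_p\in\R^{p\times q}$ be deterministic,
with $B_p^\top B_p=pI_q$. For $O\in O(q)$ the data are
\[
  Y_{p,O}=B_pOM^\top+\E_p,\qquad p\geq q,
\]
where $M\in\R^{n\times q}$ is the score matrix and $\E_p$ consists of the first
$p$ rows of a noise array $\E_\infty$.

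\begin{assumption}\label{asm}
The scores and the noise satisfy the following, for some $\delta>0$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $M$ and $\E_\infty$ are independent and centered,
$\EE M^\top M=n\Lambda^2$, and $\EE\,\E_p\E_p^\top=n\delta^2I_p$.
\item $M$ has rank $q$ almost surely.
\item Almost surely, $p^{-1}\E_p^\top\E_p\to\delta^2I_n$ and
$p^{-1}B_p^\top\E_p\to0$.
\end{enumerate}
\end{assumption}

We write $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius
norm. Distances and closed balls $\Ball(m,r)$ in $\R^{n\times q}$ refer to the
latter. Haar probability measure on $O(q)$ is denoted by $dO$ or $dQ$.

\subsection{Eigenvector selection and recovery events}

Let $\mathcal H_{p,O}$ and $\mathcal B_{p,O}$ contain the $q$ leading
eigenvectors of $Y_{p,O}Y_{p,O}^\top/n$ and of its expectation
$B_pO\Lambda^2O^\top B_p^\top+\delta^2I_p$. We use the Borel selector of
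\citet{gs}. At a simple eigenvalue it makes the first nonzero coordinate of the
eigenvector positive. If $\D$ is the group of diagonal sign matrices, then
\[
  \mathcal B_{p,O}=p^{-1/2}B_pOD_{p,O}\quad\text{for some }D_{p,O}\in\D,
  \qquad
  \Xi_{p,O}:=\mathcal H_{p,O}^\top\mathcal B_{p,O}.
\]
Errors are measured on the scale
\[
  \psi_{\min}(m):=\left(
  \frac{\lambda_{\min}(m^\top m)}{\lambda_{\min}(m^\top m)+\delta^2}
  \right)^{1/2}.
\]
An estimator is a sequence $f=(f_p)$ of Borel maps
$\R^{p\times n}\to\R^{q\times q}$. For $\epsilon\geq0$, define
\begin{align*}
  A_{f,\epsilon}(O)&:=\Bigl\{\limsup_{p\to\infty}
   \|\Xi_{p,O}-f_p(Y_{p,O})\|_2\leq\epsilon\psi_{\min}(M)\Bigr\},\\
  A^\pm_{f,\epsilon}(O)&:=\Bigl\{\limsup_{p\to\infty}\min_{D\in\D}
   \|\Xi_{p,O}D-f_p(Y_{p,O})\|_2\leq\epsilon\psi_{\min}(M)\Bigr\}.
\end{align*}
The first is the event of \citet{gs}. The second contains it and ignores column
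signs. Our impossibility results are proved for the larger event. To obtain
recovery in the smaller one we use the following condition, which stops
$D_{p,O}$ from changing with $p$.
\begin{enumerate}[label=(S)]
\item For all large $p$, the first $q$ rows of $B_p$ form one fixed invertible
matrix $B_\circ$.
\end{enumerate}
For instance, for $p\geq2q$ one may stack $I_q$ on $\sqrt{p-1}$ times any
orthonormal $q$-frame in $\R^{p-q}$. Independent $N(0,\delta^2)$ noise entries
satisfy Assumption~\ref{asm} for any loadings.

\subsection{The score laws}

\begin{defn}[Splitting law]
Let $\beta$ be a random variable in $(0,1)$ that has the same law as $1-\beta$
and is not identically $1/2$. Attach independent copies $\beta_I$ to the dyadic
intervals $I\subset[0,1)$, and call this family the tree. Let $\tau$ be the
probability measure that gives the left half of each $I$ the mass
$\beta_I\tau(I)$. The splitting law $\nu$ is the law of a $\tau$-distributed
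point multiplied by an independent fair sign. Set
\[
  s:=\EE\bigl[-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)\bigr]\in(0,1).
\]
\end{defn}

The expected sum of $\tau(I)^2$ over the intervals of level $k$ is
$(\EE[\beta^2+(1-\beta)^2])^k$, which tends to zero. Hence $\nu$ is almost surely
atomless. Its support is $[-1,1]$, and it is classical that it is singular, of
dimension $s$ \citep{kinney}. A Beta$(a,a)$ variable $\beta$ gives a P\'olya
tree. Variables with two values already give every $s\in(0,1)$.

Given the tree, let $X\in\R^{n\times q}$ have i.i.d.\ entries with law $\nu$, let
$\sigma^2$ be the variance of $\nu$, and take
\begin{equation}\label{eq:scores}
  M=\sigma^{-1}X\Lambda .
\end{equation}
Thus the standardized principal component scores are i.i.d. A nonzero
polynomial in independent atomless variables is almost surely nonzero, so $M$
has rank $q$ and meets the requirements of Assumption~\ref{asm}. The symbol
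$\PP$ always refers to a fixed tree. The phrase ``for almost every tree'' allows
a null set that depends on $q$, $\Lambda$ and the law of $\beta$, but not on
$n$, the loadings or the noise.

\subsection{What the data determine}

By Assumption~\ref{asm}(c), $p^{-1}Y_{p,O}^\top B_p\to MO^\top$. Since $O$ is
unknown, this limit reveals the orbit $\{MQ:Q\in O(q)\}$, or equivalently
$MM^\top$. Let $\mu_m$ be the regular conditional law of $M$ given
$MM^\top=mm^\top$, and put
\[
  \kappa:=\frac{q(q-1)}2-nq(1-s),
  \qquad
  n_*:=\frac{q-1}{2(1-s)}.
\]
Note that $\kappa>0$ exactly when $n<n_*$.

\begin{theorem}[The scores given their Gram matrix]\label{thm:gram}
Let $M$ be as in \eqref{eq:scores}. For almost every tree and every $n>q$, the
following hold $\PP$-almost surely.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $\kappa>0$, then
$\displaystyle\lim_{r\downarrow0}\frac{\log\mu_M(\Ball(M,r))}{\log r}=\kappa$.
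\item If $\kappa\leq0$, then $\mu_M(\{MD:D\in\D\})=1$.
\end{enumerate}
\end{theorem}

The orientation has $q(q-1)/2$ degrees of freedom. The theorem says that each
observation removes $q(1-s)$ of them, and that only signs remain once all are
removed.

\subsection{The main theorem}

Define
\[
  v(\epsilon):=\sup_f\int_{O(q)}\PP\bigl(A^\pm_{f,\epsilon}(O)\bigr)\,dO .
\]
For every estimator, $\inf_O\PP(A_{f,\epsilon}(O))\leq v(\epsilon)$.

\begin{theorem}[Critical sample size]\label{thm:main}
Suppose Assumption~\ref{asm} holds with the scores \eqref{eq:scores}. For almost
every tree and every $n>q$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $n<n_*$. For every $\alpha\in(0,\kappa)$ and $\eta>0$ there are a Borel
set $K$ with $\PP(M\notin K)\leq\eta$ and a constant $C$ such that
\begin{equation}\label{eq:main}
  \int_{O(q)}\PP\bigl(A^\pm_{f,\epsilon}(O)\cap\{M\in K\}\bigr)\,dO
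  \leq C\epsilon^\alpha
\end{equation}
for all $f$ and all $\epsilon>0$. Hence $v(\epsilon)\to0$ as
$\epsilon\downarrow0$, and every estimator has $\PP(A^\pm_{f,0}(O))=0$ for
Haar-almost every $O$.
\item Let $n\geq n_*$. There is an estimator with $\PP(A^\pm_{f,0}(O))=1$ for
every $O\in O(q)$. Under \textup{(S)}, there is one with $\PP(A_{f,0}(O))=1$ for
every $O\in O(q)$.
\end{enumerate}
\end{theorem}

Part (i) has content when $n_*>q+1$. Since $s$ can be any number in $(0,1)$,
every integer larger than $q$ is the least sufficient sample size for some
i.i.d.\ score law.

\begin{remark}[What the estimator knows]
As in \citet{gs}, an estimator may use every component of the model except $O$,
including the laws of the scores and of the noise. The estimator in part (ii)
uses this knowledge. We make no claim about its computational cost or its rate
of convergence in $p$. It recovers $\mathcal B_{p,O}$ in the same sense as it
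recovers $\Xi_{p,O}$.
\end{remark}

\begin{corollary}[Countable orbits do not detect the obstruction]
\label{cor:countable}
In the setting of Theorem~\ref{thm:main}, for almost every tree, every $n>q$ and
every countable $\mathbb G\subset O(q)$, the conclusion of part \textup{(ii)}
holds with $\mathbb G$ in place of $O(q)$.
\end{corollary}

\begin{proof}
First take a sample size larger than $q$ and $n_*$. By
Theorem~\ref{thm:gram}(ii), the Borel set
\begin{equation}\label{eq:goodset}
  \mathcal A:=\{m:\operatorname{rank}m=q,\ \mu_m(m\D)=1\}
\end{equation}
has probability one. If $m$ and $mQ$ both lie in $\mathcal A$, then $m\D$ and
$mQ\D$ both carry $\mu_m=\mu_{mQ}$, so $Q\in\D$. Thus the laws of $M$ and $MQ$ are
mutually singular for every $Q\notin\D$. The laws of their first rows are then
mutually singular too, since a common nonzero minorant would pass to finite
powers.

It follows that $M$ and $MQ$ have mutually singular laws for every $n$. So there
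is a Borel set $\mathcal A_Q$ of probability one such that
$m\in\mathcal A_Q$ implies $mQ\notin\mathcal A_Q$. Intersect these sets over the
countably many $Q\in(\D\mathbb G^\top\mathbb G\D)\setminus\D$ and apply
Lemma~\ref{lem:recover}.
\end{proof}

For $h\geq0$, let $M_h:=M+h\Gamma$, where $\Gamma$ is an independent matrix of
i.i.d.\ standard Gaussian entries. For $h>0$, the model with scores $M_h$
satisfies all the assumptions of \citet{gs}, with $\Lambda^2+h^2I_q$ in place of
$\Lambda^2$. Its population eigenvectors are unchanged. Write $v_h$ for the
function $v$ of this model.

\begin{corollary}[The threshold for smooth scores]\label{cor:smooth}
In the setting of Theorem~\ref{thm:main}, for almost every tree and every $n>q$,
\[
  \lim_{\epsilon\downarrow0}\ \sup_{h>0}v_h(\epsilon)
  =\begin{cases}0,&n<n_*,\\ 1,&n\geq n_*.\end{cases}
\]
\end{corollary}

\begin{proof}
The bound \eqref{eq:main} is obtained from Lemma~\ref{lem:obstruct}, whose
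constant does not depend on $h$. This gives the first case. In the second case,
apply the last assertion of Lemma~\ref{lem:recover} to the set
\eqref{eq:goodset}. By dominated convergence, $v_h(\epsilon)\to1$ as
$h\downarrow0$ for every $\epsilon>0$.
\end{proof}

\subsection{Why the proof uses a random law}

As $s$ approaches one, $n_*$ diverges. This suggests that the density
assumption could be weakened to the requirement that the score law have
dimension one. That is false.

\begin{proposition}[An exceptional law of dimension one]\label{prop:exception}
For every $q\geq2$ and $\Lambda$ there is a symmetric, compactly supported law
$\nu$ such that
\[
  \nu(I)\leq C|I|\log(1/|I|)\qquad\text{for all intervals with }|I|\leq1/2,
\]
and such that, with this $\nu$ in \eqref{eq:scores} and under
Assumption~\ref{asm}, the conclusion of Theorem~\ref{thm:main}\textup{(ii)} holds
for every $n>q$.
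\end{proposition}

This law is tailored to $\Lambda$, so that the length of a row of $M$ determines
the absolute values of its entries. Random splitting rules out such arithmetic
structure.

\subsection{Proof idea}

The scores live on a set of dimension $nqs$, and $MM^\top$ has $nq-q(q-1)/2$
free coordinates. The difference is $\kappa$. To turn this count into a proof,
we reveal the tree one level at a time. After $k$ levels the conditional law of
the scores has an explicit density on the orbit. The true orientation has
likelihood about $2^{knq(1-s)}$ on a set of Haar measure about $2^{-kq(q-1)/2}$,
so its weight is about $2^{-k\kappa}$.

This weight must be compared with that of all other orientations. Some of them
also have large likelihood, because they leave some scores nearly fixed or move
one score close to another. The Brascamp--Lieb inequality reduces the integral
over $O(q)$ to $q$ integrals of \emph{squared} likelihoods over the sphere
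$S^{q-1}$. These stay bounded when $2n(1-s)<q-1$, so the reduction loses nothing
at the threshold. At equality, the fluctuations of the log-likelihood favor the
true orientation at infinitely many levels. This is enough, because the
conditional laws converge.

\subsection{Conclusion}

For almost every splitting law, a fixed sample size prevents recovery of the
alignment matrix up to signs exactly when $n<n_*$. Below that size the
obstruction found by \citet{gs} survives with no density and no overlap between
the laws of different eigenframes. From that size on, the alignment is
recovered with probability one.

\appendix
\section{Proofs and auxiliary lemmas}\label{sec:appendix}

Throughout, set
\[
  N:=nq,\qquad d:=\frac{q(q-1)}2,\qquad b:=1-s,\qquad
  b_*:=\frac{q-1}{2n}<\frac12 .
\]
Then $d=Nb_*$ and $\kappa=N(b_*-b)$. The letter $a$ ranges over the $N$
positions $(i,j)$ of an $n\times q$ matrix.

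\subsection{Integrals over rotations and spheres}

Let $\omega$ be the uniform probability measure on $S^{q-1}$ and let
$e_1,\ldots,e_q$ be the standard basis. We use the following inequality of
\citet{barthe}; it is Proposition~11 of arXiv:0907.2858, applied to the family
of singletons. For Borel functions $F_1,\ldots,F_q\geq0$ on $S^{q-1}$ and Haar
probability measure on $SO(q)$,
\begin{equation}\label{eq:BL}
  \int_{SO(q)}\prod_{j=1}^qF_j(Qe_j)\,dQ
  \leq\prod_{j=1}^q\|F_j\|_{L^2(\omega)} .
\end{equation}
If the $F_j$ are even, the same bound holds on $O(q)$, because changing the sign
of one column exchanges its two components.

For $x\in(-1,1)^{n\times q}$, $v\in S^{q-1}$ and $y\in\R$, put
\[
  y_{ij}(v):=\frac{(x\Lambda v)_i}{\lambda_j},
  \qquad
  \Delta(y):=\min_a\bigl||y|-|x_a|\bigr| .
\]
Thus $y_{ij}(e_j)=x_{ij}$. Let $\Omega_j(r)$ be the set of $v\in S^{q-1}$ within
distance $r$ of $e_j$ or of $-e_j$.

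\begin{lemma}[General position]\label{lem:position}
For Lebesgue-almost every $x\in(-1,1)^{n\times q}$ and every $j$, the following
hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $r_0,C>0$ such that, for all $r_1,\ldots,r_n>0$,
\[
  \omega\bigl\{v:|v-e_j|\leq r_0,\ |y_{ij}(v)-x_{ij}|\leq r_i
  \text{ for all }i\bigr\}
  \leq C\prod_{i=1}^nr_i^{2b_*}.
\]
\item For every $r>0$ and $\theta\in(0,1)$,
\[
  \int_{\Omega_j(r)^c}\prod_{i=1}^n\Delta(y_{ij}(v))^{-\theta}\,d\omega(v)<\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J\subset\{1,\ldots,n\}$ have $q-1$ elements. The derivative at $e_j$ of
the map $v\mapsto(y_{ij}(v))_{i\in J}$ on the sphere is the matrix
$(x_{ij'}\lambda_{j'}/\lambda_j)_{i\in J,\,j'\neq j}$. It is invertible for almost
every $x$, and the map is then a chart near $e_j$. So, for small $r_0$, the
measure in question is at most $C\prod_{i\in J}r_i$ for every $J$. Take the
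geometric mean of these bounds. Each $i$ belongs to a fraction
$(q-1)/n=2b_*$ of the sets $J$.

(ii) We have $\Delta(y)^{-\theta}\leq\sum_{a}\sum_{\pm}|y\pm x_a|^{-\theta}$. It
therefore suffices to fix positions $a(i)$ and signs $\varsigma_i$ and to treat
$\prod_i|\ell_{i,v}(x)|^{-\theta}$, where
\[
  \ell_{i,v}(x):=(xu)_i-\varsigma_ix_{a(i)},\qquad u:=\Lambda v/\lambda_j .
\]
We claim that these $n$ linear forms in $x$ are independent when
$v\neq\pm e_j$. A relation with coefficient vector $c\neq0$ reads
\[
  cu^\top=\sum_{i=1}^n\varsigma_ic_iE_{a(i)},
\]
where $E_a$ is the matrix unit at $a$. Suppose $c$ has $k$ nonzero entries. The
right side has at most $k$ nonzero entries, and the left side has $k$ times as
many as $u$. Hence $v=\pm e_{j'}$ for some $j'$, and the positions $a(i)$ with
$c_i\neq0$ are distinct. Comparing Frobenius norms gives $|u|=1$, that is,
$\lambda_{j'}=\lambda_j$. The spikes are distinct, so $j'=j$. This proves the
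claim.

By compactness, the $n$ singular values of $x\mapsto(\ell_{i,v}(x))_i$ are
bounded above and away from zero on the closure of $\Omega_j(r)^c$. The image of
Lebesgue measure on the cube under this map therefore has bounded density and
bounded support, uniformly in $v$. Since $\theta<1$, the integral of
$\prod_i|\ell_{i,v}(x)|^{-\theta}$ over $x$ is uniformly bounded. Fubini's theorem
gives (ii) for rational $r$ and $\theta$. The other values follow because
$\Delta(y_{ij}(v))$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gram}}

\begin{proof}
Let $\mathbf P$ be the joint law of the tree and $X$. Let $\mathcal F_k$ be
generated by the $\beta_I$ of levels less than $k$, and $\mathcal F_\infty$ by the
whole tree. Put $G:=X\Lambda^2X^\top$, and let $\chi$ be the regular conditional
law of $X$ given $\mathcal F_\infty$ and $G$. For almost every tree, the image of
$\chi$ under the invertible linear map $x\mapsto\sigma^{-1}x\Lambda$ is a version
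of $\mu_M$. By Fubini's theorem it suffices to prove both assertions for $\chi$
and $X$, $\mathbf P$-almost surely, for each fixed $n$.

The group $O(q)$ acts on $\R^{n\times q}$ by
\[
  x^Q:=x\Lambda Q\Lambda^{-1}.
\]
This action preserves Lebesgue measure, and its orbits are the level sets of
$x\mapsto x\Lambda^2x^\top$. If $x$ has rank $q$, then $Q\mapsto x^Q$ is
bi-Lipschitz onto the orbit. Also $x^D=xD$ for $D\in\D$.

For $|y|<1$, let $I_k(y)$ be the dyadic interval of level $k$ containing $|y|$,
and set $\rho_k(y):=2^k\tau(I_k(y))$. Set $\rho_k(y):=0$ for $|y|\geq1$. Let
$\mathcal S_l$ be the set of $x\in(-1,1)^{n\times q}$ for which the $N$ intervals
$I_l(x_a)$ are distinct. These sets increase with $l$, and
$\mathbf P(X\in\mathcal S_l)\to1$ because $\nu$ is atomless. We fix $l$ with
$2^l\geq N$ and work under
\[
  \mathbf P_l:=\mathbf P(\,\cdot\mid X\in\mathcal S_l),
\]
with expectation $\mathbf E_l$. All levels $k$ below satisfy $k\geq l$.

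\paragraph{Conditional laws at finite depth.}
Put $w_k(x):=1_{\mathcal S_l}(x)\prod_a\rho_k(x_a)$. For every Borel set $A$,
\begin{equation}\label{eq:density}
  \mathbf P(X\in A\cap\mathcal S_l\mid\mathcal F_k)=2^{-N}\int_Aw_k(x)\,dx .
\end{equation}
It is enough to check this on dyadic cubes in $\mathcal S_l$ of level at least
$k$. The splitting fractions that determine the mass of such a cube beyond level
$k$ belong to distinct intervals. They are therefore independent, and each has
mean $1/2$, which gives \eqref{eq:density}. In particular, the law of $X$ under
$\mathbf P_l$ is absolutely continuous. So, almost surely,
Lemma~\ref{lem:position} applies to $x=X$, and no entry of $X$ is a dyadic
rational.

Define random measures on $O(q)$ by
\[
  W_k(dQ):=w_k(X^Q)\,dQ,\qquad \Pi_k:=\frac{W_k}{|W_k|},
\]
where $|W_k|$ is the total mass. Average \eqref{eq:density} over the action. This
shows that the $\mathbf P_l$-conditional law of $X$ given $\mathcal F_k$ and $G$ is
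the image of $\Pi_k$ under $Q\mapsto X^Q$. The corresponding conditional law
given $\mathcal F_\infty$ and $G$ is $\chi(\,\cdot\mid\mathcal S_l)$. Let
$\Pi_\infty$ be its preimage on $O(q)$. Martingale convergence, applied to a
countable dense set of continuous functions on $[-1,1]^{n\times q}$, gives
\begin{equation}\label{eq:weak}
  \Pi_k\to\Pi_\infty\quad\text{weakly, almost surely.}
\end{equation}

\paragraph{The tree along the sampled paths.}
Let $\mathcal G$ be generated by $\mathcal F_l$, by $X$, and by the variables
$\beta_{I_k(X_a)}$ for all $k$ and $a$. An entry of $X$ can be sampled by
descending the tree: at each interval we read $\beta_I$ and move left with that
probability. Under $\mathbf P_l$, the $N$ descents continue from level $l$ in
disjoint subtrees. This has two consequences. First, given $\mathcal G$, the
variables of level at least $l$ that were never read are independent copies of
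$\beta$. Second, the increments
\[
  \log_2\frac{\rho_{k+1}(X_a)}{\rho_k(X_a)},\qquad k\geq l,
\]
are i.i.d.\ over $k$ and $a$, and independent of the first $l$ levels. Each is
distributed as $\log_2(2\beta)$ with probability $\beta$ and as
$\log_2(2-2\beta)$ otherwise. Their mean is $b$. Their variance is finite, and it
is positive because $\beta$ is not identically $1/2$. Define
\[
  L_a(t):=\log_2\rho_t(X_a)-b_*t,
  \qquad
  L_a^*(k):=\max_{0\leq t\leq k}L_a(t)\geq0 .
\]
From now on $c$ and $C$ denote positive, finite, $\mathcal G$-measurable
quantities that do not depend on $k$. By the strong law, for every $b'>b$,
\begin{equation}\label{eq:growth}
  \frac{L_a(k)}k\to b-b_*,
  \qquad
  \rho_t(X_a)\leq C2^{b't}\quad\text{for all }t\geq0.
\end{equation}

\paragraph{Lower bounds on the total weight.}
Let $\bar w_k(x):=\int w_k(x^Q)\,dQ$, so that $|W_k|=\bar w_k(X)$. This function is
invariant under the action, and it vanishes when
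$\|x\Lambda\|_F>\sqrt N\lambda_1$. By invariance, $w_k=0$ almost everywhere on
$\{\bar w_k=0\}$, and the integral of $w_k/\bar w_k$ over $\{\bar w_k>0\}$ is the
volume of that set. So \eqref{eq:density} gives
\begin{equation}\label{eq:inverse}
  \sup_k\mathbf E_l\bigl[|W_k|^{-1}\bigr]<\infty .
\end{equation}

Next, let $\mathcal C_k$ be the set of $Q$ for which $X^Q$ lies in the same dyadic
cube of side $2^{-k}$ as $X$. The points of $(-1,1)^{n\times q}$ within
$k^{-2}2^{-k}$ of the boundary of their cube have volume $O(k^{-2})$. By the
Borel--Cantelli lemma and absolute continuity, $X$ is not such a point for large
$k$. Then $\mathcal C_k$ contains a ball of radius $ck^{-2}2^{-k}$ about $I_q$, on
which $w_k(X^Q)=w_k(X)$. Since $O(q)$ has dimension $d=Nb_*$, for all large $k$,
\begin{equation}\label{eq:true}
  |W_k|\geq W_k(\mathcal C_k)\geq c\,k^{-2d}\,2^{\sum_aL_a(k)} .
\end{equation}

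\paragraph{Reduction to the sphere.}
For $|y|<1$, let $t(y)$ be the supremum of the levels $t\geq l$ such that
$I_t(y)=I_t(X_a)$ for some $a$. Put $t(y):=l$ if there is no such level or if
$|y|\geq1$. Define $\bar\rho_k(y):=\rho_{t(y)\wedge k}(y)$, which is
$\mathcal G$-measurable.

If $|y|<1$ and $t(y)<k$, then $\rho_k(y)/\bar\rho_k(y)$ is a product of doubled
splitting fractions. The first factor is at most $2$. The others come from
unread variables and have conditional mean one. For different entries of a
matrix $x\in\mathcal S_l$, these variables lie in different subtrees. Hence
\[
  \mathbf E_l[w_k(x)\mid\mathcal G]\leq2^N\prod_a\bar\rho_k(x_a)
  \qquad\text{for every }x .
\]
Take $y_{ij}$ and $\Delta$ as in Lemma~\ref{lem:position}, with $x=X$. Then
$(X^Q)_{ij}=y_{ij}(Qe_j)$, and the functions
\[
  F_{j,k}(v):=\prod_{i=1}^n\bar\rho_k(y_{ij}(v))
\]
are even. For Borel sets $V_j=-V_j$ in the sphere, \eqref{eq:BL} yields
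\begin{equation}\label{eq:reduce}
  \mathbf E_l\bigl[W_k\{Q:Qe_j\in V_j\text{ for all }j\}\bigm|\mathcal G\bigr]
  \leq2^N\prod_{j=1}^q\|F_{j,k}\|_{L^2(V_j)} .
\end{equation}

\paragraph{Three estimates on the sphere.}
Decrease $r_0$ so that, whenever $|v-e_j|\leq r_0$, each $y_{ij}(v)$ has the same
sign and the same interval $I_l$ as $X_{ij}$. For such $v$, the level
$t_i:=t(y_{ij}(v))\wedge k$ satisfies
\begin{equation}\label{eq:near}
  \bar\rho_k(y_{ij}(v))=\rho_{t_i}(X_{ij}),
  \qquad
  |y_{ij}(v)-X_{ij}|\leq2^{-t_i}.
\end{equation}
The vector $(t_1,\ldots,t_n)$ takes at most $k^n$ values. By
Lemma~\ref{lem:position}(i), each value contributes at most
$C\prod_i\rho_{t_i}(X_{ij})^22^{-2b_*t_i}$ to the integral of $F_{j,k}^2$.
Therefore
\begin{equation}\label{eq:N1}
  \|F_{j,k}\|_{L^2(\Omega_j(r_0))}\leq Ck^{n/2}\,2^{\sum_iL_{ij}^*(k)} .
\end{equation}

Suppose next that $b<b'<b_*$ and $|v-e_j|\leq r\leq r_0$. By \eqref{eq:growth} and
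\eqref{eq:near},
\[
  F_{j,k}(v)\leq C\prod_i|y_{ij}(v)-X_{ij}|^{-b'},
\]
and each of these differences is at most $Cr$. Decompose according to their
dyadic sizes $r_1,\ldots,r_n$. By Lemma~\ref{lem:position}(i), the set where some
difference vanishes is null, and each piece contributes at most
$C\prod_ir_i^{2(b_*-b')}$ to the integral of $F_{j,k}^2$. Summing the geometric
series gives, with $C$ independent of $r$,
\begin{equation}\label{eq:N2}
  \|F_{j,k}\|_{L^2(\Omega_j(r))}\leq Cr^{n(b_*-b')}
  \qquad(b<b'<b_*,\ r\leq r_0).
\end{equation}

Finally, let $\gamma\geq0$ satisfy $\gamma>b-1/2$. Choose $\theta\in(0,1)$ with
$\gamma+\theta/2>b$. Then
\[
  \bar\rho_k(y)\leq C2^{\gamma k}\Delta(y)^{-\theta/2}\qquad\text{for all }y .
\]
If $t(y)>l$, this follows from \eqref{eq:growth} and $\Delta(y)\leq2^{-t(y)}$. If
$t(y)=l$, then either $\bar\rho_k(y)=0$, or $\bar\rho_k(y)\leq2^l$ and
$\Delta(y)\leq1$. Lemma~\ref{lem:position}(ii) now gives, for each $r>0$,
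\begin{equation}\label{eq:N3}
  \|F_{j,k}\|_{L^2(\Omega_j(r)^c)}\leq C_r2^{n\gamma k}
  \qquad(\gamma\geq0,\ \gamma>b-1/2).
\end{equation}

Write $\zeta(Q):=\min_{D\in\D}\|Q-D\|_2$. If $\zeta(Q)\leq r$, then
$Qe_j\in\Omega_j(r)$ for every $j$. If $\zeta(Q)>r$, then
$Qe_j\notin\Omega_j(r/\sqrt q)$ for some $j$.

\paragraph{Below the threshold.}
Let $b<b_*$ and $0<\alpha<\kappa$. Choose $b'\in(b,b_*)$ with
$\alpha<N(b_*-b')$. Since $b<1/2$, we may take $\gamma=0$ in \eqref{eq:N3}.
Together with \eqref{eq:reduce} and \eqref{eq:N2}, this gives
\begin{equation}\label{eq:small}
  \mathbf E_l\bigl[W_k\{\zeta\leq r\}\bigm|\mathcal G\bigr]\leq Cr^{N(b_*-b')}
  \qquad\text{for all }k\text{ and }0<r\leq2 .
\end{equation}
Summing over dyadic $r$, we get
$\mathbf E_l[\int\zeta^{-\alpha}\,dW_k\mid\mathcal G]\leq C$. So the sequence
$\int\zeta^{-\alpha}\,dW_k$ is tight. By \eqref{eq:inverse}, the sequence
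$\int\zeta^{-\alpha}\,d\Pi_k$ is tight as well, and its lower limit is therefore
almost surely finite. The function $\zeta^{-\alpha}$ is lower semicontinuous, so
\eqref{eq:weak} implies $\int\zeta^{-\alpha}\,d\Pi_\infty<\infty$. Since
$Q\mapsto X^Q$ is bi-Lipschitz,
\[
  \chi\bigl(\Ball(X,r)\cap\mathcal S_l\bigr)=O(r^\alpha)
  \qquad\text{as }r\downarrow0 .
\]
By the density theorem for Radon measures \citep[Corollary~2.14]{mattila}, the
ratio $\chi(\Ball(x,r)\cap\mathcal S_l)/\chi(\Ball(x,r))$ tends to one for
$\chi$-almost every $x\in\mathcal S_l$. It therefore does so almost surely at
$x=X$. Letting $\alpha\uparrow\kappa$, we obtain
\[
  \liminf_{r\downarrow0}\frac{\log\chi(\Ball(X,r))}{\log r}\geq\kappa .
\]

For the opposite bound, use \eqref{eq:small} with $r=2$. Markov's inequality and
the Borel--Cantelli lemma, both given $\mathcal G$, show that $|W_k|\leq k^2$ for
large $k$. By \eqref{eq:growth} and \eqref{eq:true},
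$\Pi_k(\mathcal C_k)\geq2^{-\kappa k-o(k)}$. Now $\Pi_k(\mathcal C_k)$ and
$\Pi_\infty(\mathcal C_k)$ are the probabilities assigned to the cube of $X$ by
the conditional laws given $(\mathcal F_k,G)$ and $(\mathcal F_\infty,G)$.
Conditioning on the latter pair and summing over cubes gives
\[
  \mathbf E_l\bigl[\Pi_k(\mathcal C_k)/\Pi_\infty(\mathcal C_k)\bigr]\leq1 .
\]
Hence $\Pi_\infty(\mathcal C_k)\geq k^{-2}\Pi_k(\mathcal C_k)$ for large $k$, almost
surely. It follows that
\[
  \chi\bigl(\Ball(X,\sqrt N2^{-k})\bigr)
  \geq\chi(\mathcal S_l)\,\Pi_\infty(\mathcal C_k)\geq2^{-\kappa k-o(k)} .
\]
This proves (i) on $\{X\in\mathcal S_l\}$. Now let $l\to\infty$.

\paragraph{Above the threshold.}
Fix $r>0$, and let $\gamma$ be as in \eqref{eq:N3}. If $\zeta(Q)>r$, then some
column $Qe_j$ lies outside $\Omega_j(r/\sqrt q)$. Apply \eqref{eq:reduce}, using
\eqref{eq:N3} for that column and both \eqref{eq:N1} and \eqref{eq:N3} for the
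others. Divide by the $\mathcal G$-measurable lower bound \eqref{eq:true}. For
large $k$ this gives
\begin{equation}\label{eq:false}
\begin{split}
  \mathbf E_l\bigl[\Pi_k\{\zeta>r\}\bigm|\mathcal G\bigr]
  \leq{}&C_rk^{2d+N/2}\,2^{\,n\gamma k-\sum_aL_a(k)}\\
  &\times\sum_{j=1}^q\prod_{j'\neq j}
  2^{\max\{n\gamma k,\ \sum_iL^*_{ij'}(k)\}} .
\end{split}
\end{equation}
Suppose $b>b_*$. Because $b_*<1/2$, we can choose $\gamma<b-b_*$. Both $L_a(k)/k$
and $L_a^*(k)/k$ tend to $b-b_*$. The right side of \eqref{eq:false} is thus
$2^{-nk(b-b_*-\gamma)+o(k)}$, which tends to zero.

\paragraph{At the threshold.}
Suppose $b=b_*$, and take $\gamma=0$. From level $l$ on, the $L_a$ are independent
centered random walks with finite positive variance. Consider the events
\begin{equation}\label{eq:record}
  L_a(k)>\sqrt k\quad\text{and}\quad L_a^*(k)<(1+1/q)\sqrt k
  \qquad\text{for all }a .
\end{equation}
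Condition on the first $l$ levels. By Donsker's theorem, the probability of
\eqref{eq:record} has a positive lower limit. So \eqref{eq:record} occurs for
infinitely many $k$ with positive probability. This last event is unchanged by
finite permutations of the vector increments, and by the Hewitt--Savage law its
probability is one. At a level where \eqref{eq:record} holds, the right side of
\eqref{eq:false} is at most
\[
  C_rk^{2d+N/2}\,2^{-nq\sqrt k+n(q-1)(1+1/q)\sqrt k}
  =C_rk^{2d+N/2}\,2^{-n\sqrt k/q},
\]
which tends to zero along these levels.

\paragraph{Passage to the limit.}
For $b\geq b_*$ we have shown that
$\liminf_k\mathbf E_l[\Pi_k\{\zeta>r\}\mid\mathcal G]=0$ almost surely. The
conditional Fatou lemma gives $\liminf_k\Pi_k\{\zeta>r\}=0$. The set
$\{\zeta>r\}$ is open, so $\Pi_\infty\{\zeta>r\}=0$ by \eqref{eq:weak}. Letting
$r\downarrow0$, we find that $\chi(\mathcal S_l\setminus X\D)=0$ almost surely on
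$\{X\in\mathcal S_l\}$. Since $\chi(\mathcal S_l)\uparrow1$ almost surely, (ii)
follows.
\end{proof}

\subsection{From the Gram matrix to path recovery}

The next three lemmas hold for any scores satisfying Assumption~\ref{asm}. The
first is the pairwise exclusion argument of \citet{gs}, stated for arbitrary
pairs of orientations.

\begin{lemma}[Separation]\label{lem:separate}
Fix a matrix $z\in\R^{n\times q}$ of rank $q$ and a noise realization satisfying
the limits in Assumption~\ref{asm}\textup{(c)}. Let $y_p:=B_pz^\top+\E_p$, let
$\mathcal H_p$ be its sample eigenvector matrix, and put
$T_p:=p^{-1/2}\mathcal H_p^\top B_p$. If $O_1,O_2\in O(q)$ satisfy
\[
  \limsup_{p\to\infty}\min_{D\in\D}\|T_pO_iD-f_p(y_p)\|_2
  \leq\epsilon\psi_{\min}(z),\qquad i=1,2,
\]
then $\min_{D\in\D}\|O_1^\top O_2-D\|_2\leq2\epsilon$.
\end{lemma}

\begin{proof}
We have $p^{-1}y_p^\top y_p\to zz^\top+\delta^2I_n$ and $p^{-1}y_p^\top B_p\to z$.
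Let $\Theta_p$ be the diagonal matrix of the $q$ largest eigenvalues of
$p^{-1}y_p^\top y_p$. For large $p$ there is a matrix $V_p$ of corresponding
orthonormal eigenvectors with $\mathcal H_p=p^{-1/2}y_pV_p\Theta_p^{-1/2}$. Then
\[
  T_p=\Theta_p^{-1/2}V_p^\top z+o(1),
  \qquad
  T_pT_p^\top=I_q-\delta^2\Theta_p^{-1}+o(1).
\]
So the least singular value of $T_p$ tends to $\psi_{\min}(z)>0$. The triangle
inequality now gives $\min_{D_1,D_2}\|O_1D_1-O_2D_2\|_2\leq2\epsilon$, which is
the claim.
\end{proof}

\begin{lemma}[Obstruction]\label{lem:obstruct}
Let $\alpha,C_0>0$. Let $K$ be the set of $m$ such that $\|m\|_F\leq C_0$ and
$\mu_m(\Ball(m,r))\leq C_0r^\alpha$ for all $r>0$. In the model with scores
$M_h$, for every $h\geq0$, every $\epsilon>0$ and every estimator $f$,
\[
  \int_{O(q)}\PP\bigl(A^\pm_{f,\epsilon}(O)\cap\{M\in K\}\bigr)\,dO
  \leq2^qC_0(4C_0\epsilon)^\alpha .
\]
\end{lemma}

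\begin{proof}
The set $K$ is Borel, since it suffices to test rational $r$. Let $O$ be Haar
distributed and independent of $(M,\Gamma,\E_\infty)$. Then
$\Gamma':=\Gamma O^\top$ is independent of $(M,O,\E_\infty)$. The data are
$B_pz^\top+\E_p$ with
\[
  z=M_hO^\top=MO^\top+h\Gamma' .
\]
This matrix has rank $q$ almost surely, and $\psi_{\min}(z)=\psi_{\min}(M_h)$.

Condition on $\Gamma'$, on $\E_\infty$, and on $MM^\top=m_0m_0^\top$. Write
$M=m_0R$ with $R\in O(q)$. The matrix $U:=OR^\top$ is Haar distributed and
independent of $R$, and $MO^\top=m_0U^\top$. Condition on $U$ as well. The data
are now fixed, while $M=m_0R$ still has law $\mu_{m_0}$ and $O=UR$.

Suppose that recovery occurs for two values $m_i=m_0R_i\in K$. Applied to
$O_i=UR_i$, Lemma~\ref{lem:separate} gives a $D\in\D$ with
\[
  \|m_2-m_1D\|_F=\|m_1(R_1^\top R_2-D)\|_F\leq2C_0\epsilon .
\]
The successful values in $K$ are thus covered by $2^q$ balls of radius
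$2C_0\epsilon$. They are therefore covered by at most $2^q$ balls of radius
$4C_0\epsilon$ centered at points of $K$ on the orbit of $m_0$. Each of these has
$\mu_{m_0}$-measure at most $C_0(4C_0\epsilon)^\alpha$. Averaging over the
conditioning completes the proof.
\end{proof}

\begin{lemma}[Recovery]\label{lem:recover}
Suppose that $MD$ has the same law as $M$ for every $D\in\D$, and let
$\mathbb G\subset O(q)$ be $\sigma$-compact. Suppose that a Borel set $\mathcal A$
satisfies $\PP(M\in\mathcal A)=1$ and
\[
  m\in\mathcal A,\quad mQ\in\mathcal A,\quad Q\in\D\mathbb G^\top\mathbb G\D
  \qquad\Longrightarrow\qquad Q\in\D .
\]
Then there is an estimator with $\PP(A^\pm_{f,0}(O))=1$ for all
$O\in\mathbb G$. Under \textup{(S)}, the same holds for $A_{f,0}(O)$. Moreover,
there are estimators $f^h$ in the models with scores $M_h$ such that
$\PP(A^\pm_{f^h,\epsilon}(O))\to1$ as $h\downarrow0$, for all $O\in\mathbb G$ and
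$\epsilon>0$.
\end{lemma}

\begin{proof}
If (S) is not assumed, set $B_\circ:=I_q$. Let $\mathbb F$ be the set of
$O\in O(q)$ such that the first nonzero entry of each column of $B_\circ O$ is
positive. It is a finite union of locally closed sets, so it is
$\sigma$-compact. It contains exactly one point $O^*$ of each coset $O\D$. The
matrix $\mathcal B_{p,O}$ equals $p^{-1/2}B_pO^*$ up to column signs, and under
(S) the two are equal for large $p$.

Choose compact sets $\mathbb G_l$ increasing to $\mathbb F\cap\mathbb G\D$, and
increasing compact sets $K_l\subset\mathcal A$ with $\PP(M\in K_l)\to1$. The map
$(m,O)\mapsto mO^\top$ is injective on $K_l\times\mathbb G_l$. Indeed,
$m_1O_1^\top=m_2O_2^\top$ forces $O_1^\top O_2\in\D$, and hence $O_1=O_2$. So
$mO^\top\mapsto O$ is continuous on the compact image $\mathcal Z_l$. Extend it to
a continuous map $\phi_l:\R^{n\times q}\to\R^{q\times q}$.

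For $r>0$, set $\Phi_r(z):=\phi_l(z)$, where $l$ is the least index with
$\dist(z,\mathcal Z_l)\leq r$. Set $\Phi_r(z):=0$ if there is no such index. This
map is Borel. Fix $O\in\mathbb G$ and write $O^*=OD$. The matrix
$Z:=MO^\top=(MD)(O^*)^\top$ lies in some $\mathcal Z_l$ almost surely. Let $l^*$ be
the least such index. The earlier sets are compact and miss $Z$. Hence, for small
$r$, the index selected at every point of $\Ball(Z,r)$ is $l^*$. By continuity of
$\phi_{l^*}$,
\begin{equation}\label{eq:stable}
  \lim_{r\downarrow0}\ \sup_{z\in\Ball(Z,r)}\|\Phi_r(z)-O^*\|_2=0
  \qquad\text{almost surely.}
\end{equation}

The statistic $Z_p:=p^{-1}Y_{p,O}^\top B_p$ satisfies
$\|Z_p-Z\|_F=\xi_p$, where $\xi_p:=p^{-1}\|\E_p^\top B_p\|_F$ tends to zero almost
surely and does not depend on $O$. Choose $p_1<p_2<\cdots$ with
$\PP(\sup_{p\geq p_k}\xi_p>1/k)\leq2^{-k}$. Put $r_p:=1/k$ for
$p_k\leq p<p_{k+1}$, and $r_p:=1$ for $p<p_1$. Then $\xi_p\leq r_p$ for all large
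$p$, almost surely. Define
\[
  \widehat{\mathcal B}_p:=p^{-1/2}B_p\Phi_{r_p}(Z_p),
  \qquad
  f_p(Y_{p,O}):=\mathcal H_{p,O}^\top\widehat{\mathcal B}_p .
\]
Both are functions of the data that do not involve $O$. By \eqref{eq:stable},
$\|\widehat{\mathcal B}_p-p^{-1/2}B_pO^*\|_2\to0$ almost surely. This proves the
first two assertions.

With scores $M_h$ we have $Z_p\to Z+h\Gamma O^\top$. Define $f^h$ as above, with
$\sqrt h$ in place of $r_p$. Almost surely, $h\|\Gamma\|_F<\sqrt h$ for small $h$,
and then $Z_p\in\Ball(Z,\sqrt h)$ for large $p$. By \eqref{eq:stable}, the
limiting error of $f^h$, up to signs, tends to zero almost surely as
$h\downarrow0$. Since $\psi_{\min}(M_h)\to\psi_{\min}(M)>0$, the last assertion
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a tree for which Theorem~\ref{thm:gram} holds. Let $n<n_*$ and
$0<\alpha<\kappa$. Then $\sup_{r>0}r^{-\alpha}\mu_M(\Ball(M,r))$ is finite almost
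surely. So the set $K$ of Lemma~\ref{lem:obstruct} has $\PP(M\notin K)\leq\eta$
when $C_0$ is large, and that lemma gives \eqref{eq:main}. Hence
$v(\epsilon)\leq\eta+C\epsilon^\alpha$. Let $\epsilon\downarrow0$ and then
$\eta\downarrow0$. Since $A^\pm_{f,0}(O)\subset A^\pm_{f,\epsilon}(O)$, we also get
$v(0)=0$. This proves (i).

Let $n\geq n_*$. The set \eqref{eq:goodset} has probability one, and, as shown
after \eqref{eq:goodset}, it contains both $m$ and $mQ$ only if $Q\in\D$. The law
$\nu$ is symmetric, so Lemma~\ref{lem:recover} applies with $\mathbb G=O(q)$. This
proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exception}}

\begin{proof}
We use \citet[Theorem~A]{yavicoli} on the real line. Let $g$ be a dimension
function with $g(t)/t\to\infty$ as $t\downarrow0$, and fix countably many nonzero
linear forms, each in at least two variables. That theorem provides a compact
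set $T\subset\R$ of positive $g$-Hausdorff measure such that none of the forms
vanishes at a tuple of distinct points of $T$.

Take $g(t)=t\log(1/t)$ near zero. Take all forms in $2$ to $2q$ variables whose
coefficients are nonzero numbers of the form $\pm\lambda_j^2$ or
$\lambda_j^2-\lambda_{j'}^2$. Passing to a compact part of $T$ or of $-T$, we may
assume that $T\subset(0,\infty)$. Frostman's lemma
\citep[Lemma~3.1.1]{bishop} gives a probability measure on $T$ that assigns mass
at most $Cg(|I|)$ to each short interval $I$. Let $\nu$ be the law of
$\pm\sqrt t$, where $t$ has this law and the sign is independent and fair. The
square root is bi-Lipschitz on $T$, so $\nu$ satisfies the stated bound.

Suppose that $t,t'\in T^q$ each have distinct coordinates and that
$\sum_j\lambda_j^2t_j=\sum_j\lambda_j^2t_j'$. Collecting equal points gives a linear
relation among distinct points of $T$. It cannot have exactly one nonzero
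coefficient, since $0\notin T$. It cannot have two or more, by the choice of $T$.
So all its coefficients vanish. The $\lambda_j^2$ are distinct and positive, so
$t=t'$.

Let $\mathcal A$ be the set of matrices $m=\sigma^{-1}x\Lambda$ of rank $q$ such
that the $x_{ij}^2$ are distinct points of $T$ and
\[
  \sum_{j\in J}m_{1j}m_{ij}\neq0
  \qquad\text{for all }i\text{ and all nonempty }J\subset\{1,\ldots,q\}.
\]
Since $\nu$ is atomless, $\PP(M\in\mathcal A)=1$. Suppose that $m$ and $mQ$ both
lie in $\mathcal A$. Their rows have equal lengths, so the previous paragraph
gives $(mQ)_{ij}=\varsigma_{ij}m_{ij}$ for some signs $\varsigma_{ij}$. The inner
product of rows $1$ and $i$ is also the same in both matrices. Hence
$m_{1j}m_{ij}$ sums to zero over the set of $j$ with
$\varsigma_{ij}\neq\varsigma_{1j}$, and that set must be empty. Thus $mQ=mD$ for
some $D\in\D$, and $Q=D$ because $m$ has rank $q$. Lemma~\ref{lem:recover}, with
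$\mathbb G=O(q)$, completes the proof.
\end{proof}

\end{document}
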